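# The Critical Logarithmic Exponent for Renorming Linear Asymptotically Nonexpansive Mappings in Hilbert Spaces Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the constants $\theta_n$ of a linear asymptotically nonexpansive mapping on a Hilbert space must decay for the mapping to be nonexpansive in an equivalent inner product. We prove that $\theta_n=O((\log n)^{-a})$ suffices for every $a>1/2$. A classical Foguel-type operator shows that $a=1/2$ does not suffice. The proof rests on a stability theorem for almost decreasing sequences of self-adjoint operators. As an application, an affine mapping with a fixed point and such a rate can be made nonexpansive without changing any triple hierarchical variational inequality posed over its fixed points.

**Keywords:** asymptotically nonexpansive mapping; equivalent inner product; similarity to a contraction; triple hierarchical variational inequality; Hilbert spaces

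## 1. Introduction

Let $H$ be a real or complex Hilbert space and let $C\subset H$ be nonempty, closed and convex. Following Goebel and Kirk [1], a mapping $T:C\to C$ is *asymptotically nonexpansive* if there are nonnegative numbers $\theta_n\to0$ with
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad x,y\in C,\ n\ge1. \tag{1}$$
It is *nonexpansive* if one can take $\theta_n\equiv0$. Two inner products are *equivalent* if their norms are.

Ceng and Yuan [2] study a triple hierarchical variational inequality constrained by a system of variational inequalities, a family of pseudocontractions and an asymptotically nonexpansive mapping $T$. They convert the first two constraints into fixed point sets of nonexpansive mappings. The third is not converted. It enters their algorithm through the powers $T^n$ and brings extra hypotheses with it, and their application to equilibrium problems assumes that $T$ is nonexpansive. This raises the question of how fast $\theta_n$ must decay for $T$ itself to become nonexpansive in an equivalent inner product. We consider this question for linear and affine mappings.

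A linear operator with this property is called *similar to a contraction*. Sz.-Nagy [3] asked whether power boundedness suffices, and Foguel [4] showed that it does not; see also Peller [5] and Kalton and Le Merdy [6]. Paulsen [7] characterized similarity to a contraction by bounds for all matrix polynomials, and Pisier [8] showed that scalar polynomials are not enough. Spectral radius below one is sufficient [9], and so is $\|T^n\|\le1$ for a single $n\ge 1$.

Closest to our question is the work of Badea [10]. He proved similarity when the powers of $T$ are quadratically near those of a contraction, and gave a counterexample in which the distance between the powers merely tends to zero. Thus $\theta_n\to0$ alone is insufficient. Resolvent conditions with constants near one are studied in [11]. We know of no published sufficient condition that uses only the numbers $\|T^n\|$ and allows all of them to exceed one.

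Our aim is to give such a condition with the best possible exponent: $\theta_n=O((\log n)^{-a})$ forces similarity to a contraction if and only if $a>1/2$. The task reduces to repairing a sequence of operators that is decreasing up to an error $\varepsilon$. Repair by bisection loses $\varepsilon$ at each dyadic scale, so it handles about $1/\varepsilon$ scales. We construct a rotation that reduces the cumulative loss from this whole group of scales to about $\varepsilon$. About $1/\varepsilon$ groups can then be joined, which gives almost $\varepsilon^{-2}$ scales.

Among the borrowed tools are the dilations of Naimark and Sz.-Nagy, the Lyapunov equation, a dyadic splitting in the style of Rademacher and Menshov, and resolvent cut-offs resembling the analytic cut-offs of Bourgain [12]. The counterexample is of a classical type [4,5].

## 2. Preliminaries

For a self-adjoint operator $A$ we write $A[x]=\langle Ax,x\rangle$, and we identify scalars with multiples of $I$. In the proofs, $\lesssim$ and $O(\cdot)$ hide absolute constants. We often use the Cauchy–Schwarz inequality in the form
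$$\pm A\le P\quad\Longrightarrow\quad|\langle Ax,y\rangle|^2\le P[x]\,P[y]. \tag{2}$$

**Definition 1.** A family $A_1,\dots,A_L$ of self-adjoint operators is *$\varepsilon$-positive* if $A_W:=\sum_{s\in W}A_s\ge-\varepsilon$ for every interval $W$ of indices.

For such a family, $A_W\le A_{W'}+2\varepsilon$ whenever $W\subset W'$ are intervals.

**Proposition 1** ([13]). *If $\|T\|\le1$ on $H$, there is a unitary $U$ on a space $\mathcal H_-\oplus H\oplus\mathcal H_+$ with $U\mathcal H_+\subset\mathcal H_+$ and $Ux\in Tx+\mathcal H_+$ for $x\in H$. Moreover, $\|q(T)\|\le\max_{|z|=1}|q(z)|$ for every polynomial $q$.*

**Proposition 2** (Landau–Kolmogorov, see [14]). *For each integer $r\ge2$ there is $K_r$ such that $|\varphi'(0)|\le K_r\|\varphi\|_\infty^{1-1/r}\|\varphi^{(r)}\|_\infty^{1/r}$ for every smooth real function $\varphi$ on $[0,\infty)$ with $\varphi$ and $\varphi^{(r)}$ bounded.*

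**Lemma 1.** *Let $D_k,E_k\ge0$ and $\delta_k>0$ satisfy $D_{k+1}+E_{k+1}\le D_k+\delta_k$ for $0\le k<n$. Let $c_k$ be a function of $D_k$ with $(D_k(D_k+\delta_k)^{-1})^{1/2}\le c_k\le I$. Put*
$$x_0=x,\quad x_{k+1}=c_kx_k,\quad a_k=(I-c_k)[x_k],\quad \mu=\min\Big\{\|x\|^2,\sum_k(I-c_k)[x]\Big\}.$$
*Then*

(i) $\|x-x_j\|^2+\sum_{k<j}a_k\le4\mu$, *and this holds for arbitrary positive contractions $c_k$;*

(ii) $(D_k+\delta_k)[x_k-x_{k+1}]\le\delta_ka_k$;

(iii) $\sum_{k=1}^nE_k[x-x_k]\le16\mu\sum_k\delta_k$.

**Proof.** Let $y$ be the left side of (i). Since $a_k\le\|x_k\|^2-\|x_{k+1}\|^2$,
$$y\le2\operatorname{Re}\langle x-x_j,x\rangle=2\operatorname{Re}\sum_{k<j}\langle(I-c_k)x_k,x\rangle .$$
This is at most $4\|x\|^2$ and at most $2(y\sum_k(I-c_k)[x])^{1/2}$, which proves (i). Part (ii) follows from $I-c_k\le\delta_k(D_k+\delta_k)^{-1}$.

Put $S_k^2=D_k[x-x_k]+\sum_{1\le l\le k}E_l[x-x_l]$. By (i), (ii) and the triangle inequality,
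$$S_{k+1}\le(S_k^2+4\mu\delta_k)^{1/2}+(\delta_ka_k)^{1/2}.$$
Hence $S_n\le(4\mu\sum\delta_k)^{1/2}+\sum(\delta_ka_k)^{1/2}\le4(\mu\sum\delta_k)^{1/2}$. □

**Lemma 2.** *Let $D_0\ge\dots\ge D_J\ge0$. Let $P_j$ be an orthogonal projection commuting with $D_j$, with $\|D_j(I-P_j)\|\le\lambda$. For a unit vector $x$, put $x_{-1}=x$ and $x_j=P_jx_{j-1}$. Then, for each integer $r\ge2$ and a constant $K_r'$ depending only on $r$,*
$$\sum_{0\le j<J}(D_j-D_{j+1})[x-x_j]\le K_r'\lambda J^{1/(2r)} .$$

**Proof.** Put $e_j=x_{j-1}-x_j$, so that $\sum\|e_j\|^2\le1$ and $\langle D_je_j,x_j\rangle=0$. The sum in question is at most
$$\sum_{j<J}\big(D_j[x-x_j]-D_j[x-x_{j-1}]\big)\le2\operatorname{Re}\sum_{j<J}\langle D_je_j,x\rangle=-2\varphi'(0),$$
where $\varphi(u)=\operatorname{Re}\sum_{j<J}\langle\Psi_je_j,x\rangle$ and $\Psi_j=(I+uD_j)^{-1}$.

The operators $\Psi_j$ increase with $j$ and lie between $0$ and $I$. Since $\Psi_{j+1}[x_j]=\Psi_{j+1}[x_{j+1}]+\Psi_{j+1}[e_{j+1}]$, we have $\sum(\Psi_{j+1}-\Psi_j)[x_j]\le2$. Summation by parts and (2) give
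$$|\varphi(u)|\le2+\sum_j|\langle(\Psi_{j+1}-\Psi_j)x_j,x\rangle|\le4.$$
Also $|\varphi^{(r)}|\le r!\,\lambda^r\sqrt J$. Now apply Proposition 2. □

**Definition 2.** Let $\mathcal K=\bigoplus_s\mathcal K_s$ be a finite-dimensional Hilbert space, and let each $\mathcal K_s$ carry a second norm $|\cdot|$. An operator $Z$ on $\mathcal K$ has *columns at most $t$* if $\|Zf\|\le t|f|$ for all $s$ and all $f\in\mathcal K_s$. An operator is *$t$-thin* if it equals $Z_1+Z_2^*$, where $Z_1$ and $Z_2$ have columns at most $t$.

Adjoints of thin operators are thin, and the constants add under sums. Let $b\circ M$ denote blockwise multiplication by a scalar matrix $b$. If $M$ is $t$-thin, then $b\circ M$ is $t\max|b_{ss'}|$-thin. It follows that $t_i$-thin operators supported on disjoint symmetric sets of index pairs have a $(\sum t_i^2)^{1/2}$-thin sum.

**Lemma 3.** *Let $h>0$ and $\xi^*\xi+\zeta^*\zeta\le\beta+\beta^*+h$. If $\zeta$ has columns at most $t$ and $\beta$ has columns at most $t\sqrt h$, then $\xi^*\zeta$ is $4t\sqrt h$-thin.*

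**Proof.** Put $X=\beta+h$, so that $X+X^*\ge\xi^*\xi+\zeta^*\zeta+h$. Then
$$\int_0^\infty\big(\|\xi e^{-uX}f\|^2+\|\zeta e^{-uX}f\|^2\big)du\le\|f\|^2.$$
Define
$$Y=\int_0^\infty e^{-uX^*}\xi^*\zeta e^{-uX}du,\qquad P=\int_0^\infty e^{-uX^*}\zeta^*\zeta e^{-uX}du.$$
We have $0\le P\le I$ and $\|Yf\|^2\le P[f]$. From $X^*P+PX=\zeta^*\zeta$ we obtain, for $f\in\mathcal K_s$,
$$hP[f]\le\|\zeta f\|^2+\|\beta f\|^2/h\le2t^2|f|^2.$$
Finally, $\xi^*\zeta=X^*Y+YX=(Y\beta+2hY)+(Y^*\beta)^*$. □

**Lemma 4.** *Let $E$ be self-adjoint and $t$-thin, with $\|E\|\le t$ and $0<t\le1/30$. Then $I+E=S^*S$, where $S-I$ has norm $O(t)$ and columns $O(t)$.*

**Proof.** Write $E=Z+Z^*$, where $Z$ has columns at most $t$. Then $\|(Z+t)^{-1}\|\le2/t$, so $\chi=(Z+t)^{-1}Z$ has columns at most $2$ and $\|I-\chi\|\le2$. Since $Z(I-\chi)=t\chi$, we have $E=Y+Y^*$ with
$$Y=\big(t(I-\chi)^*+E-\tfrac12\chi^*E\big)\chi .$$
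This operator has norm and columns at most $14t$. Put $M=Y(I+Y)^{-1}$ and $S=(I-M^*M)^{1/2}(I+Y)$. Then $S^*S=I+E$, and $\|(S-I-Y)f\|\le\|M^*Yf\|$ for all $f\in\mathcal K$. □

## 3. Main Results

**Problem 1.** For which $a>0$ is every linear mapping $T:H\to H$ that satisfies (1) with $\theta_n=O((\log n)^{-a})$ nonexpansive in an equivalent inner product?

**Theorem 1.**

(a) *Let $T$ be a bounded linear operator on a Hilbert space with $\|T^n\|\le1+O((\log n)^{-a})$ for some $a>1/2$. Then $T$ is nonexpansive in an equivalent inner product.*

(b) *There is a bounded linear operator on $\ell^2\oplus\ell^2$ with $\|T^n\|\le1+O((\log n)^{-1/2})$ that is nonexpansive in no equivalent inner product.*

**Proof.** By complexification we may work over $\mathbb C$. Steps 1–7 prove (a), and Step 8 proves (b).

In Steps 1–4, $H$ is finite-dimensional, $m\ge2$ is a power of two, and $A_1,\dots,A_{2^m}$ is an $\varepsilon$-positive family with sum $I$. We assume that $\varepsilon,\kappa>0$ and
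$$\kappa\log_2m\le c_0,\qquad \tau:=m\varepsilon\le c_0\kappa^8, \tag{3}$$
where $c_0$ is a sufficiently small absolute constant. Put
$$\rho=\kappa^4,\qquad F_s^+=\sum_{t>s}A_t,\qquad F_s^-=\sum_{t<s}A_t,\qquad R_s=1+3\varepsilon-A_s.$$
Then $\varepsilon\le R_s\le2$ and $0\le F_s^\pm+\varepsilon\le R_s$. For an interval $W$ not containing $s$ we have $A_W\le R_s$, and hence $\|A_Wx\|^2\lesssim R_s[x]$.

Bisect the index set repeatedly. Let $N_k(s)$ be the node of depth $k$ containing $s$, and let $N_k'(s)$ be its sibling. A *band* is a dyadic subinterval $B=(i,j]$ of the set of depths $\{1,\dots,m\}$. Its *windows* $W_B^+(s)$ and $W_B^-(s)$ are the parts of $N_i(s)$ to the right and to the left of $N_j(s)$. We omit the subscript $B$ for the full band $(0,m]$.

**Step 1.** We claim that there are positive invertible operators $\tilde A_s$ with sum $I$, and numbers $\vartheta=\vartheta_B^\pm(s)\in[0,2|B|\varepsilon]$ depending on $s$ only through $N_j(s)$, such that for $W=W_B^\pm(s)$,
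$$|\langle(\tilde A_W-\vartheta)x,x'\rangle|^2\lesssim R_s[x]\,(\tilde A_W+|B|\varepsilon)[x'], \tag{4}$$
and, for the full band,
$$\|(\tilde A_W-\vartheta-F_s^\pm)x\|^2\lesssim\tau R_s[x]. \tag{5}$$

For a node $N$, put $D_N=A_N+2\varepsilon$, so that $\varepsilon\le D_N\le d:=1+4\varepsilon$. Let $\pi=d/(d+2\varepsilon)$ and
$$c_N=\big(\pi^{-1}D_N(D_N+2\varepsilon)^{-1}\big)^{1/2}\le I.$$
Set $C_N=I$ at the root, and $C_{N'}=c_NC_N$ for both children $N'$ of $N$. At depth $k$ define
$$\tilde A_N=\pi_kC_N^*D_NC_N,\qquad\pi_k=\pi^k/(1+2\varepsilon).$$
The operators $D_{N'}$ of the two children sum to $D_N+2\varepsilon$. Hence $\tilde A$ is additive, with total $I$.

Fix $s$ and apply Lemma 1 along its branch, with $E_k=D_{N_k'(s)}$ and $\delta_k=2\varepsilon$. For $N\ni s$ we have $D_N\ge A_s$, so
$$I-c_N\le I-c_N^2=\frac{2\varepsilon}{d}\big((d+2\varepsilon)(D_N+2\varepsilon)^{-1}-I\big)\le2\varepsilon(d-A_s)(A_s+2\varepsilon)^{-1}.$$
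Thus $\mu\le8\tau R_s[x]$ on the spectral subspace $\{A_s\ge1/2\}$. On its complement, $\mu\le\|x\|^2\le2R_s[x]$. It suffices to prove (4) and (5) on each of these subspaces, so we may assume that $\mu\lesssim R_s[x]$.

Write $C_k=C_{N_k(s)}$, $x_k=C_kx$ and $x_k'=C_kx'$. Let $\sum'$ run over the $k\in B$ with $N_k'\subset W$, and put $\vartheta=2\varepsilon\sum'\pi_k$. Then
$$\langle(\tilde A_W-\vartheta)x,x'\rangle={\sum}'\pi_k\langle D_{N_k'}(x_k-x),x_k'\rangle+2\varepsilon{\sum}'\pi_k\langle C_k^*x-x,x'\rangle+{\sum}'\pi_k\langle A_{N_k'}x,x_k'\rangle .$$
By Lemma 1(iii), the first sum is $O((\tau R_s[x]\,\tilde A_W[x'])^{1/2})$. By Lemma 1(i), with the factors reversed, the second term is $O(|B|\varepsilon R_s[x]^{1/2}\|x'\|)$. The third equals
$$\langle\Phi_ix,x_i'\rangle-\sum_{l=i}^{j-1}\langle\Phi_lx,x_l'-x_{l+1}'\rangle,\qquad\Phi_l={\sum_{k>l}}'\pi_kA_{N_k'}. \tag{6}$$

Since $\pi_k$ decreases, $\Phi_l$ is a combination of interval sums inside $W\cap N_l$, with nonnegative coefficients of total at most one. Consequently,
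$$\pm\Phi_l\le\Phi_l+2\varepsilon\le3R_s,\qquad\Phi_l\le D_{N_l}.$$
By (2) and Lemma 1(i),(ii), the sum over $l$ in (6) is $O((|B|\varepsilon R_s[x])^{1/2}\|x'\|)$. Lemma 1(iii), started at depth $i$, gives
$$(\Phi_i+2\varepsilon)[x_i']\lesssim\tilde A_W[x']+|B|\varepsilon\|x'\|^2.$$
Together with (2), this proves (4).

For the full band, $x_0'=x'$. Moreover, $\Phi_0-F_s^\pm$ is a combination of interval sums avoiding $s$, with coefficients of total modulus $O(\tau)$. This proves (5).

**Step 2.** We isolate the part of each window that will be removed, and bound its Gram operator.

Let $\mathcal K=\bigoplus_s\mathcal K_s$ with $\mathcal K_s=H$, and let $Q_W$ denote the coordinate projections. The isometry $\sigma x=(\tilde A_s^{1/2}x)_s$ satisfies $\sigma^*Q_W\sigma=\tilde A_W$. For $f\in\mathcal K_s$, put $|f|^2=R_s[\tilde A_s^{-1/2}f]$.

Let $\vartheta_s=\vartheta^+(s)+\vartheta^-(s)$. By (4),
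$$\|(\tilde A_s-1+\vartheta_s)x\|^2\lesssim R_s[x]. \tag{7}$$
Hence, for $f\in\mathcal K_s$,
$$R_s[\sigma^*f]\lesssim|f|^2,\qquad\|(\tilde A_s-1+\vartheta_s)f\|\lesssim|f|. \tag{8}$$

Fix a band and a sign, and put $\rho_B=\rho|B|/m\ge|B|\varepsilon$. To $f\in\mathcal K_s$ attach the vectors
$$x=\sigma^*f,\qquad v=(\tilde A_W+\rho_B)^{-1}(\tilde A_W-\vartheta)x,\qquad y=x-v=(\rho_B+\vartheta)(\tilde A_W+\rho_B)^{-1}x.$$
Define the operator $\xi_B^\pm$ on $\mathcal K$ by $\xi_B^\pm f=Q_W\sigma y$. Vectors attached to $f'$ will carry primes. Testing (4) against $v$ gives the first of the relations
$$\|Q_W\sigma v\|^2+\rho_B\|v\|^2\lesssim|f|^2,\qquad\sigma^*\xi_B^\pm f=\vartheta x+\rho_Bv, \tag{9}$$
and the second follows from the definitions.

We next show that the linear map $f\mapsto y$ has norm $O(1)$ on $\bigoplus_{s\in N}\mathcal K_s$, for each node $N$ of depth $i$. Put $\Lambda(G)=\rho_B(G+\rho_B)^{-1}$. For $G\ge0$ and $0\le A\le I$,
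$$\Lambda(G)A\Lambda(G)\le2\big(\Lambda(G)-\Lambda(G+A)\big).$$
This follows by conjugating with $(G+\rho_B)^{1/2}$ and using $\rho_Bu\le2u/(1+u)$ for $0\le u\le1/\rho_B$. Apply it to each depth-$j$ node $N'\subset N$, with $A=\tilde A_{N'}$ and $G=\tilde A_W$. The right sides telescope. Since $\vartheta\le2\rho_B$, the map has squared norm at most $18$.

We now claim that
$$(\xi_B^\pm)^*\xi_B^\pm\le\beta+\beta^*+O(\rho_B)\quad\text{for some }\beta\text{ with columns }O(\sqrt{\rho_B}). \tag{10}$$
Write $\xi=\xi_B^\pm$, and let $\Theta_B$ multiply $\mathcal K_s$ by $\vartheta_B^\pm(s)$. On each depth-$j$ node, the formula for $y$ shows that the diagonal block of $\xi^*\xi$ has norm $O(\rho_B)$. If $f\in\mathcal K_s$, $f'\in\mathcal K_t$ and $s\in W_B^\pm(t)$, then (9) gives
$$\langle\xi f,\xi f'\rangle=\langle\vartheta x+\rho_Bv,y'\rangle=\langle\Theta_Bf,\xi f'\rangle+\rho_B\langle v,y'\rangle .$$
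Up to symmetry, these are all the remaining entries. The last term defines an operator $\beta_0$ with columns $O(\sqrt{\rho_B})$. Therefore
$$\xi^*\xi\le O(\rho_B)+\xi^*\Theta_B+\Theta_B\xi+\beta_0+\beta_0^*.$$
Since $\xi^*\Theta_B+\Theta_B\xi\le\frac12\xi^*\xi+2\Theta_B^2$, (10) follows.

**Step 3.** From now on, let $\xi=\xi^++\xi^-$ and $\Gamma=\sigma\sigma^*$, and let $\Theta$ multiply $\mathcal K_s$ by $\vartheta_s$. We claim that
$$\Gamma-(I-\Theta)\ \text{ is }O(\rho^{-1/2})\text{-thin},\qquad\xi^*\xi-\Theta(I-\Theta)\ \text{ is }O(\kappa)\text{-thin}. \tag{11}$$

Take $f\in\mathcal K_s$ and $f'\in\mathcal K_t$. The entries of $\Gamma$ are $\langle x,x'\rangle$. By Step 2, a matrix with entries $\langle x,v'\rangle$ or $\langle v,y'\rangle$ is $O(\rho_B^{-1/2})$-thin, where $B$ is the band defining $v'$ or $v$. In the second case we restrict to pairs lying in a common node on which $f'\mapsto y'$ was bounded.

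Put $\Omega_B=(\xi_B^-)^*\xi_B^+$. The windows $W_B^+(s)$ and $W_B^-(t)$ can meet only if
$$s<t,\qquad N_i(s)=N_i(t),\qquad N_j(s)\ne N_j(t). \tag{12}$$
They never meet when $|B|=1$, so then $\Omega_B=0$.

Otherwise, split $B$ into halves $B_1=(i,l]$ and $B_2=(l,j]$, and put $\zeta^\pm=\xi_B^\pm-\xi_{B_1}^\pm-\xi_{B_2}^\pm$. Then
$$\Omega_B-\Omega_{B_1}-\Omega_{B_2}=(\xi_B^-)^*\zeta^++(\zeta^-)^*(\xi_{B_1}^++\xi_{B_2}^+)+(\xi_{B_1}^-)^*\xi_{B_2}^++(\xi_{B_2}^-)^*\xi_{B_1}^+ .$$
When we substitute $y=x-v$ in $\zeta^\pm f$, the terms containing $x$ cancel. So $\zeta^\pm$ has columns $O(1)$ by (9). By (10) for the three bands and Lemma 3, the first two products are $O(\sqrt{\rho_B})$-thin.

In the third product, $W_{B_1}^-(t)$ either misses $W_{B_2}^+(s)$ or contains it. Each nonzero entry is therefore
$$\langle\vartheta x+\rho_{B_2}v,y'\rangle=\vartheta\langle x,x'\rangle-\vartheta\langle x,v'\rangle+\rho_{B_2}\langle v,y'\rangle,$$
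where $\vartheta,v$ belong to $B_2$ and $v',y'$ belong to $B_1$. The fourth product is symmetric. Thus
$$\Omega_B=\Omega_{B_1}+\Omega_{B_2}+b_B\circ\Gamma+M_B,$$
where the entries of $b_B$ are $O(|B|\varepsilon)$ and $M_B$ is $O(\sqrt{\rho_B})$-thin. Both are supported on the pairs (12).

For bands of one length these supports are disjoint, and $\sum\rho_B=\rho$. Summing over the $\log_2m$ lengths, we obtain for the full band
$$\Omega=b\circ\Gamma+M,\qquad b_{st}=O(\tau),\qquad M\text{ is }O(\sqrt\rho\log m)\text{-thin}. \tag{13}$$

On the other hand, for $s<t$ we have $Q_{W^+(s)}Q_{W^-(t)}=Q_{W^+(s)}+Q_{W^-(t)}-I$. The corresponding entry of $\Omega$ is therefore
$$\langle\vartheta^+(s)x+\rho v,y'\rangle+\langle y,\vartheta^-(t)x'+\rho v'\rangle-\langle y,y'\rangle .$$
Up to an $O(\rho^{-1/2})$-thin matrix, this equals $-(1-\vartheta^+(s)-\vartheta^-(t))\langle x,x'\rangle$. Compare with (13) and divide entrywise by scalars of the form $1+O(\tau)$. This shows that the off-diagonal part of $\Gamma$ is $O(\rho^{-1/2})$-thin. The diagonal is covered by (8), so the first assertion of (11) holds.

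Inserting this into (13) and using (3), we find that $\Omega$ is $O(\kappa)$-thin. Finally, for $t\le s$,
$$\langle\xi^+f,\xi^+f'\rangle=\vartheta^+(s)\langle x,x'\rangle-\vartheta^+(s)\langle x,v'\rangle+\rho\langle v,y'\rangle.$$
So $(\xi^+)^*\xi^+$ differs from the diagonal operator with entries $\vartheta^+(s)(1-\vartheta_s)$ by an $O(\sqrt\rho)$-thin operator. The same holds for the minus sign, and (11) follows.

**Step 4.** We claim that there are $\bar A_s\ge0$ with sum $I$ whose right and left sums $\bar F_s^\pm$ satisfy
$$\bar F_s^\pm\le F_s^\pm+\varepsilon+K\kappa R_s, \tag{14}$$
where $K\ge1$ is absolute. The error $\tau=m\varepsilon$ of Step 1 no longer appears.

By (10), $\xi^*\xi\le\beta+\beta^*+\kappa^2$, where $\beta$ has columns $O(\kappa^2)$. Put $X=\beta+\kappa^2$. From $X+X^*\ge\xi^*\xi+\kappa^2$ we get $\|X^{-1}\|\le2\kappa^{-2}$ and $\|\xi X^{-1}\|\le2/\kappa$. Define $\Xi=\kappa^2\xi X^{-1}$. Then $\|\Xi\|\le2\kappa$, and $\zeta:=\xi-\Xi=\xi X^{-1}\beta$ has columns $O(\kappa)$.

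Since $\zeta^*\zeta\le2\xi^*\xi+8\kappa^2$, Lemma 3 applies to $\xi^*\zeta$. Hence $\xi^*\xi-\Xi^*\Xi=\xi^*\zeta+\zeta^*\Xi$ is $O(\kappa)$-thin.

Put $V=I-\Theta+\Xi$. By (8) and (9), $\Gamma-V$ has columns $O(1)$, and $\Gamma\Xi-\Gamma\Theta$ has columns $O(\kappa)$. Using (11), we see that both
$$V^*\Xi=\Gamma\Xi-(\Gamma-V)^*\Xi\qquad\text{and}\qquad\Xi^*\Xi$$
equal $\Theta(I-\Theta)$ up to $O(\kappa)$-thin operators. Thus
$$V^*V=(I-\Theta)^2+V^*\Xi+\Xi^*V-\Xi^*\Xi$$
equals $I-\Theta$ up to an $O(\kappa)$-thin operator.

Let $V_1=V(I-\Theta)^{-1/2}$, so that $\|V_1-I\|=O(\kappa)$. Lemma 4 gives $V_1^*V_1=S^*S$, where $S-I$ has norm and columns $O(\kappa)$. Then $U=SV_1^{-1}$ is unitary and $\|U-I\|=O(\kappa)$. Define
$$\bar A_s=\sigma^*U^*Q_{\{s\}}U\sigma.$$

To verify (14), fix $s$ and $z\in H$, and put $r=R_s[z]^{1/2}$ and $f=(1-\vartheta_s)^{-1}\tilde A_s^{1/2}z\in\mathcal K_s$. Then $|f|\le2r$, and $\|\sigma^*f-z\|\lesssim r$ by (7). With $y^\pm$ attached to $f$,
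$$\sigma z=Vf+\zeta f+\ell^++\ell^-,\qquad\ell^\pm=Q_{W^\pm(s)}\sigma(z-y^\pm).$$

Fix a sign, and let $w=(\tilde A_W+\rho)^{-1}(\tilde A_W-\vartheta)z$. The formula for $y^\pm$ gives $\|\ell^\pm\|\le\tilde A_W[w]^{1/2}+O(\sqrt\rho\,r)$. By (5),
$$(\tilde A_W+\rho)[w]\le|\langle(F_s^\pm+\varepsilon)z,w\rangle|+O(\sqrt\tau\,r\|w\|).$$
Also $F_s^\pm+\varepsilon\le\tilde A_W+\rho$, by (3) and (5). Using (2), we conclude that
$$\|\ell^\pm\|\le(F_s^\pm+\varepsilon)[z]^{1/2}+O(\kappa r).$$

Now $UVf=(1-\vartheta_s)^{1/2}Sf$ is within $O(\kappa r)$ of $\mathcal K_s$. Therefore $\|Q_{W^\pm(s)}U\sigma z-\ell^\pm\|=O(\kappa r)$. Squaring the resulting bound for $\|Q_{W^\pm(s)}U\sigma z\|$ proves (14).

**Step 5.** We claim that for each $1\le p<2$ there are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $A_1,\dots,A_L$ be an $\varepsilon$-positive family on a finite-dimensional space. Suppose that $\log_2L\le\varepsilon^{-p}$ and that $A_W\le I$ for all intervals $W$. Then there are $\hat A_s\ge0$ with
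$$\|\hat A_W-A_W\|\le\varepsilon^c\quad\text{for all intervals }W. \tag{15}$$

Put
$$\delta=(2-p)/13,\qquad\lambda=\kappa=\varepsilon^\delta,\qquad\varepsilon'=\varepsilon/\lambda,\qquad J=\lfloor\varepsilon^{-1+2\delta}\rfloor.$$
Let $m$ be the largest power of two not exceeding $\varepsilon^{-1+10\delta}$. For small $\varepsilon$, condition (3) holds with $\varepsilon'$ in place of $\varepsilon$, and $2^{mJ}>L$. Insert zero operators at the beginning so that $L=2^{mJ}$. Arrange the indices in a tree of depth $J$ with $2^m$ children at each internal node.

For a node $N$, let $P_N$ be the spectral projection of $A_N$ for $[\lambda,\infty)$. Give $H_N=P_NH$ the inner product $\langle A_Nx,y\rangle$. The forms $A_{N'}$ of the children define an $\varepsilon'$-positive family on $H_N$ with sum the identity. We apply Step 4 to this family.

*One edge of the tree.* Fix a child $N'$, and let $A,F^\pm,R,\bar A,\bar F^\pm$ be its operators on $H_N$. Let $P:H_N\to H_{N'}$ be the restriction of $P_{N'}$. Then $P^*P\le A+\varepsilon'$. With $\nu=K\kappa$ and $\gamma=\varepsilon'/\nu\le1/J$, put
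$$e=\varepsilon'+\nu R,\quad e'=2e+\varepsilon',\quad Z=F^++e-\bar F^+,\quad M=\bar A+e',\quad b=1+\gamma-P^*P.$$
For small $\varepsilon$ we have $b\ge R+\gamma/2$. Using both inequalities in (14), we obtain
$$0\le Z\le M-P^*P\le2b,\qquad0\le e'\le6\nu b,\qquad\pm F^+\le b.$$

Put $Y=M^{-1}\bar A$, $\mathcal O=\bar F^++Y^*ZY$ and $\mathcal S=PY$. Since $Y^*MY\le\bar A$,
$$\bar F^+\le\mathcal O\le\mathcal O+\mathcal S^*\mathcal S\le\bar F^++\bar A. \tag{16}$$
For $u\in H_N$, the vector $w=u-Yu$ satisfies $Mw=e'u$ and $M[w]\le e'[u]$. Writing $P^*P=M-(M-P^*P)$ and using (2), we get, for all $z\in H_N$,
$$\|Pw\|^2\lesssim\nu b[u],\qquad|\langle Pw,Pz\rangle|^2\lesssim\nu\,b[u]\,b[z],\qquad|(\mathcal O-F^+)[u]|\lesssim\sqrt\nu\,b[u]. \tag{17}$$
These norms and inner products are those of $H_N$ and $H_{N'}$.

*One branch of the tree.* For a leaf $t$, set $g_t^{\{t\}}=0$ and recursively $g_t^N=\mathcal O+\mathcal S^*g_t^{N'}\mathcal S$, where $t\in N'$. By (16) and induction, $0\le g_t^N\le I$, and $g_t^N$ decreases with $t$. Let $g_t$ be the form on $H$ obtained by composing the form at the root with the spectral projection of the root.

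Fix $t$ and a unit vector $x\in H$, and index the objects along the branch of $t$ by depth. Put
$$u_0=x_0=P_{N_0}x,\qquad u_{j+1}=\mathcal S_ju_j,\qquad x_{j+1}=P_{N_{j+1}}x_j,\qquad z_j=x_j-u_j.$$
In the norms of the spaces $H_{N_j}$, (17) yields
$$\|u_{j+1}\|^2+\tfrac12b_j[u_j]\le(1+\gamma)\|u_j\|^2,$$
$$\|z_{j+1}\|^2+\tfrac12b_j[z_j]\le(1+\gamma)\|z_j\|^2+O(\nu)\,b_j[u_j].$$
Since $J\gamma\le1$, it follows that $\sum b_j[u_j]\lesssim1$ and $\sum b_j[z_j]\lesssim\nu$. Consequently,
$$g_t[x]=\sum_{j<J}\mathcal O_j[u_j]=\sum_{j<J}A_{W_j}[x_j]+O(\sqrt\nu),$$
where $W_j$ is the part of $N_j$ to the right of $N_{j+1}$.

Now return to the norm of $H$, and put $D_j=A_{N_j}+(3(J-j)+1)\varepsilon$. These operators are positive and decreasing, and
$$\pm A_{W_j}\le D_j-D_{j+1},\qquad D_0\le5,\qquad\|D_j(I-P_{N_j})\|\le5\lambda.$$
Apply Lemma 2 with an integer $r\ge1/\delta$. By (2), replacing every $x_j$ by $x$ changes $\sum A_{W_j}[x_j]$ by at most a constant, depending on $p$, times $\varepsilon^{\delta/4}$. Thus $\|g_t-A_{(t,L]}\|$ satisfies a bound of the same kind. The operators $\hat A_s=g_{s-1}-g_s$, for $s\ge2$, give (15) with $c=\delta/5$.

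**Step 6.** We claim that for all $a>1/2$, $M>0$ and $0<\omega<1$ there is an integer $k_0\ge1$ with the following property. If operators $0\le G_t\le I$, $t\ge0$, on any Hilbert space satisfy
$$G_t\le G_s+M\big(k_0+\log_2(t-s)\big)^{-a}\qquad(s<t), \tag{18}$$
then for every $L$ there are self-adjoint operators $\tilde G_1\ge\dots\ge\tilde G_L$ with $\|\tilde G_t-G_t\|\le\omega$.

By taking compressions and then weak operator cluster points, we may assume that the space is finite-dimensional. Put $A_t=G_{t-1}-G_t$. After enlarging $L$, arrange the indices in a tree whose nodes of height $i$ have length $2^{(2^i-1)k_0}$. A node of height $i+1$ has $2^{2^ik_0}$ children. Their operators $A_{N'}$ form an $\eta_i$-positive family, where $\eta_i=M(2^ik_0)^{-a}$.

Choose $p\in[1,2)$ with $ap>1$. For large $k_0$, Step 5 applies at every internal node. It gives positive operators $D_{N'}$ for the children, with error $\eta_i^c$. At the root, let $D_N$ be the sum of these operators over its children. At height $i+1$ we then have
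$$\sum_{N'}D_{N'}\le D_N+\delta_i,\qquad\delta_i=\eta_i^c+\eta_{i+1}^c.$$
The sum $\Delta=\sum_{i\ge0}\delta_i$ tends to zero as $k_0\to\infty$.

Put $c_N=(D_N(D_N+\delta_i)^{-1})^{1/2}$, and form the products $C_N$ as in Step 1. The sum of $C_{N'}^*D_{N'}C_{N'}$ over the children of $N$ is at most $C_N^*D_NC_N$. Let $\mathcal R(t)$ be the set of right siblings of the nodes on the branch of $t$. Then
$$\tilde G_t=G_L+\sum_{N\in\mathcal R(t)}C_N^*D_NC_N$$
decreases with $t$.

By (15), $\|\sum_{\mathcal R(t)}D_N-(G_t-G_L)\|\le\Delta$. By Lemma 1(iii), $\sum_{\mathcal R(t)}D_N[x-C_Nx]\le16\Delta\|x\|^2$. Thus $\|\tilde G_t-G_t\|=O(\sqrt\Delta)$, which proves the claim.

**Step 7.** We prove (a). Choose $M$ with $\|T^n\|^2\le1+M(\log_2n)^{-a}$ for $n\ge2$. Take $k_0$ from Step 6 with $\omega=1/36$, and put $T_r=rT^{2^{k_0}}$ for $0\le r\le1$.

We first show that a solution of
$$T_r^*QT_r\le Q \tag{19}$$
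with $I\le Q\le3I$ yields a solution with $I\le Q\le2I$. Give $H$ the inner product defined by $Q$, and dilate the contraction $T_r$ to a unitary $U$ on $\mathcal H$ by Proposition 1. Keeping $\|\cdot\|$ for the original norm of $H$, define
$$G[z]=\min\big\{\|z-x-y\|_{\mathcal H}^2+\tfrac12\|x\|^2:\ x\in H,\ y\in\mathcal H_+\big\}.$$
This is a quadratic form with $0\le G\le I$ and $G[U^nz]\le\max\{1,\|T_r^n\|^2\}G[z]$. Hence $G_t=U^{*t}GU^t$ satisfies (18).

Let $\tilde G_t$ be given by Step 6. The averages $Y_L=L^{-1}\sum_{t=1}^LU^t\tilde G_tU^{*t}$ satisfy
$$\|Y_L-G\|\le\omega,\qquad U^*Y_LU\le Y_L+4/L.$$
A weak cluster point $Y$ therefore satisfies $G\le Y+\omega\le G+2\omega$ and $U^*YU\le Y$.

The quotient form $q(x)=\inf_{y\in\mathcal H_+}(Y+\omega)[x+y]$ satisfies $q(T_rx)\le q(x)$. For $x\in H$ and $y\in\mathcal H_+$ we have $\frac13\|x\|^2\le G[x+y]\le\frac12\|x\|^2$. Thus
$$\tfrac13\|x\|^2\le q(x)\le(\tfrac12+6\omega)\|x\|^2=\tfrac23\|x\|^2,$$
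and $3q$ is the required solution.

The set of $r\in[0,1]$ for which (19) has a solution $I\le Q\le2I$ contains $0$. It is closed by weak compactness. Suppose that its maximum $r$ is less than $1$, with solution $Q$. For $r'>r$ sufficiently close to $r$, the series
$$Q'=\sum_{n\ge0}T_{r'}^{*n}(Q-T_r^*QT_r)T_{r'}^n$$
converges and solves (19) for $r'$. It satisfies $Q\le Q'\le3I$, because the series increases with $r'$, is norm continuous in $r'<1$, and equals $Q$ at $r'=r$. The preceding argument then contradicts the maximality of $r$.

So (19) has a solution $I\le Q\le2I$ for $r=1$. The equivalent Hilbert norm given by $\|x\|_*^2=\sum_{0\le i<2^{k_0}}Q[T^ix]$ makes $T$ nonexpansive.

**Step 8.** We prove (b) with a Foguel–Hankel operator. Let $(e_i)_{i\ge0}$ and $(e_i')_{i\ge0}$ be the standard bases of the two summands, with $e_i'=0$ for $i<0$. Define
$$Te_i'=e_{i-1}',\qquad Te_i=e_{i+1}+\sum_{l\ge1}l^{-1/2}4^{-l}e'_{4^l-i-1}.$$
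Then $T^ne_i=e_{i+n}+n\sum_ll^{-1/2}4^{-l}e'_{4^l-i-n}$. For $n\ge2$,
$$\|T^n\|\le1+n\sum_{4^l\ge n}l^{-1/2}4^{-l}\le1+\tfrac43(\log_4n)^{-1/2}.$$
Also, $\langle T^ne_0,e_0'\rangle$ equals $l^{-1/2}$ when $n=4^l$ with $l\ge1$, and vanishes otherwise.

We use the polynomials of Fournier [15]. Put $b_l=l^{-1/2}/\log(l+1)$, $p_0=1$, $q_0=0$, and
$$p_l=p_{l-1}-b_lz^{-4^l}q_{l-1},\qquad q_l=q_{l-1}+b_lz^{4^l}p_{l-1}.$$
By induction, $q_l$ is a polynomial whose coefficient of $z^{4^j}$ is $b_j$ for $1\le j\le l$. On the unit circle, $|p_l|^2+|q_l|^2=\prod_{j\le l}(1+b_j^2)$, which is bounded in $l$. However,
$$\langle q_l(T)e_0,e_0'\rangle=\sum_{j\le l}\frac1{j\log(j+1)}\longrightarrow\infty.$$
By Proposition 1, $T$ is not a contraction in any equivalent inner product. □

**Corollary 1.** *Let a linear mapping $T:H\to H$ satisfy (1) with $\{\theta_n\}$ nonincreasing. If $\sum\theta_n^p/n<\infty$ for some $0<p<2$, then $T$ is nonexpansive in an equivalent inner product. For each $p>2$, this implication is false.*

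**Proof.** The hypothesis gives $\theta_n^p\log n=O(1)$, so Theorem 1(a) applies with $a=1/p$. For $p>2$, use Theorem 1(b). □

Our argument does not decide the endpoint $p=2$ of this corollary.

## 4. Applications to Triple Hierarchical Variational Inequalities

In this section $H$ is real. For $\Omega\subset H$ and $F:H\to H$, let $\mathrm{VI}(\Omega,F)$ be the set of $x\in\Omega$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in\Omega$. A change of inner product usually changes this set. Over the fixed points of $T$, the new inner product can be chosen so that it does not.

**Theorem 2.** *Let $T:H\to H$ be affine, with $\mathrm{Fix}(T)\ne\emptyset$. Suppose that (1) holds with $\theta_n=O((\log n)^{-a})$ for some $a>1/2$. Then there is an equivalent inner product $\langle\cdot,\cdot\rangle_*$ with the following properties.*

(a) *$T$ is nonexpansive for $\langle\cdot,\cdot\rangle_*$.*

(b) *For every $\Omega\subset\mathrm{Fix}(T)$ and all $F_1,F_2:H\to H$, the set $\mathrm{VI}(\mathrm{VI}(\Omega,F_1),F_2)$ is the same for both inner products.*

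*Moreover, there is a constant $K_T$ such that every Mann sequence $x_{n+1}=\sigma_nx_n+(1-\sigma_n)Tx_n$ with $\sigma_n\in[0,1]$ satisfies*
$$\sum_{n\ge0}\sigma_n(1-\sigma_n)\|x_n-Tx_n\|^2\le K_T\operatorname{dist}(x_0,\mathrm{Fix}(T))^2.$$

**Proof.** Let $T_0$ be the linear part of $T$. By the mean ergodic theorem, its Cesàro means converge strongly to a projection $P$ onto $\ker(I-T_0)$ that commutes with $T_0$. Since $\theta_n\to0$, we have $\|P\|\le1$, so $P$ is orthogonal.

Theorem 1 gives a positive invertible $Q$ with $T_0^*QT_0\le Q$. Define
$$\langle u,v\rangle_*=\langle Pu,Pv\rangle+\langle Q(I-P)u,(I-P)v\rangle .$$
This gives (a). For $x,y\in\mathrm{Fix}(T)$ and every $u\in H$ we have $\langle u,y-x\rangle_*=\langle u,y-x\rangle$, which gives (b).

Finally, for $z\in\mathrm{Fix}(T)$, part (a) yields
$$\|x_{n+1}-z\|_*^2\le\|x_n-z\|_*^2-\sigma_n(1-\sigma_n)\|x_n-Tx_n\|_*^2.$$
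Sum over $n$ and use the equivalence of the norms. □
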